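\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\pt}{\mathsf e}

\title{Wald's SPRT without a Likelihood: Exact Power and Bounded Excess Sample Size for Smooth Effects of Bounded Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wald's Sequential Probability Ratio Test (SPRT) needs a fully specified likelihood. Online experiments substitute a $z$-score with an estimated baseline and variance, and lose the finite-sample guarantees. We show that the guarantees can be recovered without a parametric model. Let the observations be i.i.d., and let the effect be any smooth function of finitely many bounded means or $U$-statistic parameters. For each minimum detectable effect $\delta$, we construct a randomised test with efficacy and futility stopping whose power equals Wald's formula exactly under every distribution. At both design hypotheses, its expected sample size exceeds the information lower bound, which has order $\delta^{-2}$, by at most a constant. This sample-size bound is uniform over $\delta\le1$ and over distributions whose influence-function variance is at least a chosen $\varepsilon$. The constant depends only on the effect functional, the error rates and $\varepsilon$.

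The general construction is an existence result. For the relative lift of bounded nonnegative outcomes in independent arms, we also give a closed-form one-boundary test. It has exact power under any fixed allocation schedule, and bounded excess under paired sampling when the means and variance are bounded below. By contrast, every rule that thresholds a prequential test supermartingale has worst-case excess of order at least $\log(1/\delta)$, even for Bernoulli outcomes.
\end{abstract}

\section{Introduction}

An online experiment usually specifies a Minimum Detectable Effect (MDE), a Type I error rate and a Type II error rate. It does not specify the outcome distribution. If that distribution were known under both hypotheses, the SPRT would minimise both expected sample sizes \citep{wald1947,ww1948}. In practice the baseline, the variances and the shapes of the two arms are all unknown.

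\citet{ho2026} address this with SPRT-z, which inserts running estimates into the Gaussian log-likelihood ratio. They report large savings in production. Their analysis of non-Gaussian outcomes is asymptotic, however, and their stress tests reach 7.6\% Type I error at a nominal 5\% when the arms have equal means and different shapes. They conclude that both error rates need separate validation for each metric. This leaves a basic question. Can one test have Wald's error rates for every outcome distribution, and how many additional observations does that require?

Classical answers assume a parametric model. \citet{stein1945} made the power of a normal-mean test free of the variance by two-stage sampling, and \citet{hall1962} gave sequential versions. \citet{hajnal1961} removed the variance by standardising the effect. The large-sample tests of \citet{bartlett1946} and \citet{cox1963} allow general nuisance parameters but have approximate error rates. For fixed-width estimation of a normal mean, \citet{simons1968} showed that an unknown variance costs a bounded number of observations.

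Betting methods give finite-sample Type I control for bounded outcomes \citep{wsr2024}. Power-one tests of composite nulls attain the information bound to first order as $\alpha\to0$ \citep{agrawal2026,degenne2026}; the first of these papers leaves higher-order optimality open. \citet{bibaut2022} obtain near-optimal nonparametric tests with asymptotic error rates. \citet{fischer2024} reduce the loss from overshoot while keeping error control, without an optimality claim. We know of no earlier nonparametric test that combines exact error rates with bounded excess sample size.

We fix the error rates and allow the MDE to be arbitrarily small, which is the regime of large online experiments. There are three contributions:
\begin{enumerate}
\item \textbf{A nonparametric Wald--Wolfowitz theorem, up to a constant.} For every smooth effect built from bounded kernels, one randomised test has exactly Wald's power curve under all i.i.d.\ laws. When the variance is bounded below, no valid test saves more than a constant number of observations at either hypothesis (Theorem~\ref{thm:main}).
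\item \textbf{A closed form for relative MDEs.} An explicit one-boundary test for bounded nonnegative outcomes has exact power with no burn-in or baseline input. Under paired sampling and nondegeneracy, it also has bounded excess (Theorem~\ref{thm:lift}).
\item \textbf{A lower bound for prequential updating.} Thresholding a test supermartingale cannot achieve bounded excess (Theorem~\ref{thm:preq}).
\end{enumerate}

A test with a prescribed power curve is a Bernoulli factory \citep{keane1994}, and we borrow from that literature. Turning reverse supermartingales into stopping probabilities is due to \citet{nacu2005} and \citet{latuszynski2011}. Higher-order corrections for smooth targets appear in \citet{holtz2011}. Reverse martingales also underlie the confidence sequences of \citet{manole2023}. Our new step is a leave-one-out version of the method of images. It reproduces the Brownian SPRT at the variance of the unknown distribution, accurately enough that the remaining error can be removed at bounded cost.

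Section~\ref{sec:core} describes the mechanism and Section~\ref{sec:main} states the main result. Sections~\ref{sec:lift} and~\ref{sec:preq} treat relative MDEs and prequential updating. Appendices~\ref{app:first} and~\ref{app:complete} prove the main result, and Appendices~\ref{app:lift} and~\ref{app:preq} prove the other two theorems.

\section{The Core Mechanic: Reading the SPRT Backward in Time}
\label{sec:core}

\subsection{Smooth Effects}

Let $O_1,O_2,\ldots$ be i.i.d.\ with unknown law $P$ on an arbitrary measurable space. Write $P_n$ for their empirical law and $\pt_o$ for the point mass at $o$. In an A/B test, one observation can be a matured treatment--control pair. A functional is \emph{smooth} if
\begin{equation}
\label{eq:smooth}
F(P)=\Phi\Bigl(\int k_1\,dP^{\otimes j},\ldots,\int k_d\,dP^{\otimes j}\Bigr)
\end{equation}
for some bounded measurable kernels $k_i$ and some $\Phi\in C^\infty(\mathbb R^d)$. Its influence function is
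\[
\dot F(P,o)=\frac{d}{ds}F\bigl(P+s(\pt_o-P)\bigr)\Big|_{s=0},
\qquad \int\dot F(P,o)\,P(do)=0.
\]
The effect is a smooth functional $\theta$, with variance $V(P)=\int\dot\theta(P,o)^2P(do)$.

Examples include a difference of bounded means and the centred Mann--Whitney win probability. Log lifts, ratio metrics and regression-adjusted differences of bounded variables agree with smooth functionals wherever their denominators, and the arguments of their logarithms, exceed a chosen floor.

\subsection{The Score, the Boundaries and Wald's Curve}

We test $H_0:\theta\le0$ against $H_1:\theta\ge\delta$. For $\alpha,\beta>0$ with $\alpha+\beta<1$, put
\[
A=\log\frac{1-\beta}{\alpha},\qquad B=\log\frac{\beta}{1-\alpha},\qquad W=A-B.
\]
Define the centred effect, the estimated information and the score by
\begin{equation}
\label{eq:score}
x(P)=\frac{\theta(P)}{\delta}-\frac12,\qquad x_n=x(P_n),\qquad
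t_n=\frac{n\delta^2}{V(P_n)},\qquad Z_n=t_nx_n.
\end{equation}
Thus $Z_n$ is the one-sided SPRT-z score with current estimates. Brownian motion with drift $x$ reaches $A$ before $B$ with probability
\begin{equation}
\label{eq:wald}
f(x)=\frac{e^{2Ax}-e^{2Wx}}{1-e^{2Wx}},\qquad f(0)=\frac{|B|}{W}.
\end{equation}
This is Wald's power curve. It is increasing, with $f(-\frac12)=\alpha$ and $f(\frac12)=1-\beta$. For the ordinary discrete-time SPRT it is generally an approximation, because of overshoot.

\subsection{Leave-One-Out Stopping Probabilities}

Let $\mathcal E_n$ be generated by the unordered first $n$ observations and all later observations. For a symmetric statistic $F_{n-1}$ of the first $n-1$ observations, write $JF_{n-1}=\E[F_{n-1}\mid\mathcal E_n]$. This is the average of $F_{n-1}$ over the $n$ ways to delete one observation. It does not depend on $P$.

Choose bounded symmetric statistics $H_n$ and $G_n$ as targets for the conditional probabilities of having rejected and accepted $H_0$ by step $n$. We require only that $H_0=G_0=0$ at step zero and that $\Gamma_n=1-H_n-G_n\ge0$. Put
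\[
h_n=H_n-JH_{n-1},\qquad g_n=G_n-JG_{n-1}.
\]
A test still running at step $n$ uses a fresh random number to
\begin{equation}
\label{eq:rule}
\text{reject, accept or continue with probabilities proportional to }(h_n^+,\ g_n^+,\ \Gamma_n).
\end{equation}
If all three vanish, the choice is arbitrary.

\begin{lemma}[Realising the targets]
\label{lem:realise}
Let $d_n=\E[\sum_{k\le n}(h_k^-+g_k^-)\mid\mathcal E_n]$. Given $\mathcal E_n$, the probabilities of rejecting at $n$, accepting at $n$ and continuing past $n$ are at most $h_n^+$, $g_n^+$ and $\Gamma_n$, respectively. Each falls short by at most $d_n$.
\end{lemma}

\begin{proof}
The three weights sum to $s_n=J\Gamma_{n-1}+h_n^-+g_n^-$. Let $a_n$ be the probability of reaching step $n$ given $\mathcal E_n$. By induction, $0\le s_n-a_n\le d_n$. The three probabilities are the weights multiplied by $a_n/s_n$, and each weight is at most $s_n$. If $s_n=0$, all these quantities vanish.
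\end{proof}

When all increments are nonnegative, the probability of rejection by step $n$ is exactly $\E H_n$. This case is essentially the construction of \citet{nacu2005} and \citet{latuszynski2011}.

For Brownian motion at position $z$ and time $t$, the conditional exit probabilities are alternating sums of the image terms $\exp\{\lambda z/t-\lambda^2/(2t)\}$ \citep{anderson1960}. Each term is a reverse martingale and estimates $e^{\lambda x}$ without bias. That estimand involves the effect alone, whereas the forward likelihood ratio involves the variance. We therefore replace each image term by a nonparametric estimator of $e^{\lambda x(P)}$ that is nearly unchanged by $J$.

\section{Exact Power and Expected Sample Size}
\label{sec:main}

Write $\kl(p,q)$ for the binary relative entropy. For a true law $Q$, define
\[
I(Q)=\inf\{\KL(Q\|P):\theta(P)=\delta-\theta(Q)\}.
\]
Wald's inequality states that any sequential test, randomised or not, with sample size $N$ satisfies $\E_QN\cdot\KL(Q\|P)\ge\kl(Q(\text{reject}),P(\text{reject}))$ \citep{wald1947}. Every test with errors at most $\alpha$ on $H_0$ and $\beta$ on $H_1$ therefore obeys
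\begin{equation}
\label{eq:lower}
\E_QN\ge\frac{\kl(\alpha,1-\beta)}{I(Q)}\ \text{ if }\theta(Q)=0,
\qquad
\E_QN\ge\frac{\kl(1-\beta,\alpha)}{I(Q)}\ \text{ if }\theta(Q)=\delta.
\end{equation}

\begin{theorem}[Exact power with bounded excess]
\label{thm:main}
Fix a smooth functional $\theta$, error rates $\alpha,\beta>0$ with $\alpha+\beta<1$, and $\varepsilon\in(0,\frac12]$. There is a constant $C$ such that, for every $\delta\in(0,1]$, some randomised sequential test has both of the following properties.
\begin{enumerate}
\item[(i)] For every law $P$, $\E_PN<\infty$ and
\[
P(\text{reject }H_0)=f(x(P)).
\]
\item[(ii)] For every law $Q$ with $V(Q)\ge\varepsilon$ whose centred effect $x=x(Q)$ satisfies $\varepsilon\le|x|\le1/\varepsilon$,
\[
\E_QN\le\frac{\kl(f(x),f(-x))}{I(Q)}+C.
\]
In particular, both bounds in Equation~\ref{eq:lower} are attained within $C$ observations whenever $V(Q)\ge\varepsilon$.
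\end{enumerate}
\end{theorem}

Part (i) has no variance condition. Type I error is exactly $\alpha$ whenever the effect is zero, whatever the shapes of the arms, and power is exactly $1-\beta$ at the MDE. Looks may occur at any times. The platform processes matured observations in their arrival order and reports any decision at the next look, which delays the decision without changing it.

The proof of part (ii) exhibits one law $P$ for which $I(Q)$ can be replaced by $\KL(Q\|P)$. Even the optimal test of that simple pair, designed with full knowledge of both laws, saves at most $C$ observations under $Q$. For scale, the total has order $\delta^{-2}$, and ignoring overshoot in the known-variance Gaussian SPRT changes it by order $\delta^{-1}$ \citep{siegmund1985}.

Some restriction on tails is necessary. No nontrivial test for a mean is valid over all distributions with a finite mean \citep{bahadur1956}. For unbounded metrics, the theorem applies to capped outcomes or to rank-based effects.

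\section{Handling Relative MDEs in Closed Form}
\label{sec:lift}

Let the treatment outcomes $X_i$ and control outcomes $Y_i$ be independent i.i.d.\ sequences in $[0,1]$ with positive means. Put $\theta=\log(\mu_t/\mu_c)$, so a relative MDE $r$ gives $\delta=\log(1+r)$. Here $V=\sigma_t^2/\mu_t^2+\sigma_c^2/\mu_c^2$.

For $y\in[0,1]^n$, let $U_k(y)$ be the average product of $k$ distinct coordinates, with $U_0=1$ and $U_k=0$ for $k>n$. For $m\ge1$, define
\begin{equation}
\label{eq:negative}
U_{-m}(y)=\sum_{k=0}^n\binom{m+k-1}{k}U_k(1-y).
\end{equation}
These statistics estimate positive and negative powers of the mean. For binary data with $s$ successes, $U_m=\binom sm/\binom nm$ when $m\le n$, and $U_{-m}=\binom{n+m}m/\binom{s+m}m$. \citet{ming2026} use the positive orders to combine e-values.

Each step adds one unit to one or both arms, on any fixed schedule in which both counts tend to infinity. The operator $J$ now deletes a uniformly chosen unit, independently, from each arm that grew. Lemma~\ref{lem:realise} applies with the two arms unordered separately. Set
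\[
m=\Bigl\lceil\frac{2\log(1/\alpha)}{\delta}\Bigr\rceil,\qquad
S_n=\alpha\,U_m(X)\,U_{-m}(Y),\qquad H_n=\min(1,S_n).
\]
The test rejects at step $n$ with probability $(H_n-JH_{n-1})/(1-JH_{n-1})$ and otherwise continues. Let $I^\circ(Q)$ be the infimum of $\KL(Q\|P)$ over laws with independent arms and equal means.

\begin{theorem}[Closed-form test of relative lift]
\label{thm:lift}
Let $\alpha\in(0,1)$ and $\delta\in(0,1]$. For all such outcome laws and schedules,
\[
P(N<\infty)=\min(1,\alpha e^{m\theta}).
\]
Suppose also that each step adds one pair, that $\theta(Q)=\delta$, and that $\mu_t,\mu_c,V\ge\varepsilon$ under $Q$. Then
\[
\E_QN\le\frac{\log(1/\alpha)}{I^\circ(Q)}+C(\alpha,\varepsilon).
\]
\end{theorem}

By Wald's inequality, the first term is a lower bound for every level-$\alpha$ rule that stops only to reject. The test itself does not use $\varepsilon$.

A futility rule uses $\beta e^{m'\delta}U_{m'}(Y)U_{-m'}(X)$ in place of $S_n$, with $m'=\lceil2\log(1/\beta)/\delta\rceil$. By the same proof it fires with probability $\min\{1,\beta e^{m'(\delta-\theta)}\}$. Running both rules controls both errors, and each guarantee survives if the other rule is overruled. One of the two rules fires almost surely. Teams that prefer no randomisation can stop when $S_n\ge1$. This never precedes $N$, so it keeps the error guarantee; we do not claim the sample-size bound for it.

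\section{The Cost of Prequential Updating}
\label{sec:preq}

The usual route to finite-sample validity chooses a betting factor from past data and applies it to the next observation. Formally, for binary pairs, a \emph{prequential rule} chooses a function $E_i\ge0$ from the first $i-1$ pairs. This function must have mean at most one under every $\mathrm{Ber}(p)\times\mathrm{Ber}(p)$. The rule stops when $\prod_{i\le n}E_i(X_i,Y_i)\ge1/\alpha$. This covers every test supermartingale common to these nulls in the filtration of pairs, including those adjusted for overshoot.

\begin{theorem}[Logarithmic excess]
\label{thm:preq}
Let $Q_p=\mathrm{Ber}((1+r)p)\times\mathrm{Ber}(p)$. For each $\alpha\in(0,1)$ there are $c,r_0>0$ such that, for $0<r<r_0$, every prequential rule satisfies
\[
\sup_{1/4\le p\le1/3}\Bigl\{\E_{Q_p}N-\frac{\log(1/\alpha)}{I^\circ(Q_p)}\Bigr\}\ge c\log(1/r).
\]
\end{theorem}

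Early bets use poor estimates and cannot be revised. The tests in Theorems~\ref{thm:main} and~\ref{thm:lift} rescore the whole sample at current estimates, as SPRT-z does. Rescoring gives up the forward martingale property, but it avoids this cost.

\section{Conclusion}

For smooth effects of bounded i.i.d.\ outcomes, Wald's power curve can be realised exactly without a likelihood. At nondegenerate laws, not knowing the distribution costs a bounded number of observations, however small the MDE. The stopping boundaries remain within a narrow band of those of SPRT-z.

The constant in Theorem~\ref{thm:main} is not explicit, and its proof uses a very high-order correction. Theorem~\ref{thm:lift} is the version suited to implementation; we have not evaluated it by simulation. Neither sample-size bound is claimed to be uniform as the error rates or the variance tend to zero. The tests have no fixed maximum horizon, and the leave-one-out argument does not cover drift or outcome-dependent allocation.

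\appendix

\section{The First-Stage Test}
\label{app:first}

This appendix constructs a finite-horizon test whose power matches Equation~\ref{eq:wald} to high relative accuracy.

\subsection{Conventions and a Variance Floor}

Constants $c,C,D>0$ may change between lines and depend only on $\theta,\alpha,\beta,\varepsilon$. Unless stated otherwise, $\delta$ is sufficiently small. Put
\[
\ell=\log(1/\delta),\quad n_0=\lceil\delta^{-2}\ell^{-2}\rceil,\quad n_1=\lceil\delta^{-2}\ell^2\rceil,\quad
u=n\delta^2,\quad\kappa=u+u^{-1},\quad K=210.
\]

Let $F$ be smooth. The derivatives of $s\mapsto F(P+s(\pt_o-P))$ are bounded uniformly for $|s|\le1$. Each Taylor coefficient at zero is a finite sum of terms $F'(P)\int k(o,\cdot)\,dP^{\otimes j}$, with $F'$ smooth and $k$ bounded. Integrating a product of such coefficients against $P(do)$ therefore gives a smooth functional. In particular, $V$ is smooth.

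Deleting $O_i$ moves $P_n$ to $P_n-(\pt_{O_i}-P_n)/(n-1)$ and changes $F$ by $O(1/n)$. The linear terms average to zero, so
\begin{equation}
\label{eq:basic}
JF(P_{n-1})=F(P_n)+O(n^{-2}),\qquad
P\bigl(|F(P_n)-F(P)|>y\bigr)\le Ce^{-cny^2}.
\end{equation}
The second bound is the bounded-differences inequality, combined with the $O(1/n)$ bias obtained by summing the first.

We may assume $V\ge\varepsilon/2$ at every true law. To arrange this, attach an independent fair sign to each observation. Choose a smooth $\chi$ equal to one on $[0,\varepsilon/2]$ and zero on $[\varepsilon,\infty)$. Replace $\theta$ by the smooth functional
\[
\theta+\chi(V)\cdot(\text{mean of the sign}),
\]
where $\theta$ and $V$ are evaluated at the marginal law of the original observation. At a true law the effect is unchanged, and the variance becomes $V+\chi(V)^2\ge\varepsilon/2$. If $V\ge\varepsilon$, the influence function is also unchanged. We keep the same notation for the enlarged problem.

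Call a sample \emph{regular} if $V(P_n)\ge\varepsilon/4$. Call a step \emph{good} if the sample and all its deletions are regular. Step $n$ is good with probability at least $1-Ce^{-cn}$. At a good step, $t_n\asymp u$ and each deletion changes $Z_n$ by $O(\delta)$.

\subsection{Leave-One-Out Exponentials}

\begin{lemma}
\label{lem:exp}
There are smooth functionals $c_{ij}$, for $i\ge1$, $j\ge0$ and $2\le i+j<K$, with $c_{20}=-V/2$, such that
\[
M_n(m)=\exp\Bigl\{m\theta(P_n)+\sum_{i,j}c_{ij}(P_n)\,m^in^{1-i-j}\Bigr\}
\]
satisfies $JM_{n-1}(m)=M_n(m)\{1+O((1+|m|)^Kn^{-K})\}$. The bound is uniform over samples, $n\ge2$ and complex $m$ with $|m|\le n$.
\end{lemma}

\begin{proof}
Write $P=P_n$, $s=1/n$, $y=m/n$ and $P^o=P-\frac{s}{1-s}(\pt_o-P)$. Then $JM_{n-1}/M_n=\mathcal R(y,s):=\int e^{\Delta(y,s,o)}P(do)$, where
\[
\Delta=\frac ys\bigl[\theta(P^o)-\theta(P)\bigr]
+\sum_{i,j}y^is^{j-1}\bigl[(1-s)^{1-i-j}c_{ij}(P^o)-c_{ij}(P)\bigr].
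\]
Every bracket vanishes at $s=0$. Hence $\Delta$ is polynomial in $y$ and smooth in $s\in[0,\frac12]$, with uniformly bounded derivatives for $|y|\le1$. The Taylor coefficients of $\mathcal R$ at the origin are smooth functionals. Also $\mathcal R(0,s)=1$, and the linear part $-y\dot\theta$ of $\Delta$ integrates to zero.

The $(i,j)$ term of $\Delta$ is $y^is^j\{(i+j-1)c_{ij}-\dot c_{ij}\}$ plus terms of higher total degree. It therefore contributes $(i+j-1)c_{ij}y^is^j$ to $\mathcal R$, and nothing else of degree at most $i+j$. Choose the $c_{ij}$ in order of increasing degree to cancel every term of degree $2,\ldots,K-1$. The coefficient of $y^2$ is $c_{20}+V/2$. Taylor's theorem completes the proof.
\end{proof}

For complex $|\lambda|\le C\ell^4$ and $n\ge n_0$, write
\[
T_n^*(\lambda)=e^{-\lambda/2}M_n(\lambda/\delta)
=\exp\Bigl\{\lambda x_n-\frac{\lambda^2}{2t_n}+p_n(\lambda)\Bigr\},\qquad
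p_n(\lambda)=\sum_{(i,j)\ne(2,0)}c_{ij}(P_n)\lambda^i\delta^{i+2j-2}u^{1-i-j}.
\]
Every power of $\delta$ in $p_n$ is at least one, so $|p_n(\lambda)|\le C\delta\ell^{D}$. We use the polynomial version
\[
T_n(\lambda)=\exp\Bigl\{\lambda x_n-\frac{\lambda^2}{2t_n}\Bigr\}q_n(\lambda),
\qquad q_n=\sum_{k<K}\frac{p_n^k}{k!}.
\]
The polynomial $q_n-1$ has bounded degree, no constant term and coefficients $O(\delta\kappa^D)$. Moreover $T_n=T_n^*\{1+O(\delta^{K-1})\}$. Lemma~\ref{lem:exp} gives
\begin{equation}
\label{eq:T}
JT_{n-1}(\lambda)=T_n(\lambda)\{1+O(\delta^{K-1})\},\qquad
\E_PT_n(\lambda)=e^{\lambda x(P)}\{1+O(\delta^{K-3})\}.
\end{equation}
The first relation holds for $n>n_0$ and the second for real $\lambda$. For the second, multiply the ratios $\E T_{k-1}^*/\E T_k^*$ over $k>n$, and use $\E T_k^*\to e^{\lambda x}$ by bounded convergence.

\subsection{The Image Sums}

For $n_0\le n\le n_1$ and $k_0=\lceil\ell^4\rceil$, define
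\begin{align*}
\tilde H_n&=\sum_{k=0}^{k_0-1}\{T_n(2A+2kW)-T_n(2(k+1)W)\},\\
\tilde G_n&=\sum_{k=0}^{k_0-1}\{T_n(2B-2kW)-T_n(-2(k+1)W)\},
\qquad\tilde\Gamma_n=1-\tilde H_n-\tilde G_n.
\end{align*}
Let $\mathcal I=[B-W/2,A+W/2]$.

\begin{lemma}[Location of the boundaries]
\label{lem:sign}
There is $w_n=C\delta\kappa^D$ such that the following holds on regular samples with $Z_n\in\mathcal I$. We have $\tilde\Gamma_n>0$ if $B+w_n<Z_n<A-w_n$, and $\tilde\Gamma_n<0$ if $Z_n<B-w_n$ or $Z_n>A+w_n$. Also $|\tilde\Gamma_{n_1}|\le Ce^{-c\ell^2}$.
\end{lemma}

\begin{proof}
Write $z=Z_n$ and $t=t_n$, and let $\varphi_t$ be the $N(0,t)$ density. Give the images $2kW$ a plus sign and the images $2A+2kW$ a minus sign, for $k\in\mathbb Z$. Then $\tilde\Gamma_n\varphi_t(z)$ is the sum of $\pm q_n(\lambda)\varphi_t(z-\lambda)$ over the retained images.

Put $\Theta_j(z)=\sum\pm\lambda^j\varphi_t(z-\lambda)$, summed over all images. On $(B,A)$, $\Theta_0$ is the density of Brownian motion killed at $A$ and $B$. For all real $z$,
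\[
\Theta_0(z)=\frac2W\sum_{i\ge1}e^{-i^2\pi^2t/(2W^2)}\sin\frac{i\pi|B|}{W}\sin\frac{i\pi(z-B)}{W},
\qquad \Theta_j=(z+t\partial_z)^j\Theta_0.
\]
Let $d(z)$ be the distance from $z$ to $\{A,B\}$. We claim that, for a positive weight $\omega$,
\begin{equation}
\label{eq:theta}
|\Theta_0(z)|\ge c\,d(z)\,\omega,\qquad|\Theta_j(z)|\le C_j(1+t)^j\omega\qquad(z\in\mathcal I),
\end{equation}
with $\Theta_0$ positive on $(B,A)$ and negative on $\mathcal I\setminus[B,A]$.

Fix a large $t_0$. For $t\ge t_0$, take $\omega=e^{-\pi^2t/(2W^2)}$. The first sine term dominates because $|\sin iy|\le i|\sin y|$, and termwise differentiation gives the upper bounds.

For $t\le t_0$, take $\omega=\max_\lambda\varphi_t(z-\lambda)$. The upper bounds follow from Gaussian decay along the images. For $z\in(B,A)$ we have $\omega=\varphi_t(z)$, and $\Theta_0/\varphi_t$ is the probability that $sz+\sqrt t\,\mathbb B(s)$ stays in $(B,A)$ for $0\le s\le1$, where $\mathbb B$ is a standard Brownian bridge. This event shrinks as $t$ grows. Its probability is thus at least its value at $t_0$, which is at least $c\,d(z)$. Reflection about $A$ or $B$ reverses the sign of $\Theta_0$ and preserves $\omega$. This proves the claim.

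The omitted images have $|\lambda|\ge c\ell^4$, while $t\le C\ell^2$. Their total contribution is $O(\delta\omega)$. Hence
\[
\tilde\Gamma_n\varphi_t(z)=\Theta_0(z)+O(\delta\kappa^D)\,\omega,
\]
and Equation~\ref{eq:theta} gives all the assertions.
\end{proof}

We now choose the targets. Set $H_n=G_n=0$ for $n<n_0$ and on irregular samples. Otherwise set $\Gamma_n=\tilde\Gamma_n^+\mathbf 1\{Z_n\in\mathcal I\}$ and
\[
(H_n,G_n)=
\begin{cases}
(\tilde H_n,\ 1-\tilde H_n-\Gamma_n),&Z_n\le0,\\
(1-\tilde G_n-\Gamma_n,\ \tilde G_n),&Z_n>0.
\end{cases}
\]
The first stage applies Rule~\ref{eq:rule} through step $n_1$. Let $\pi_1(P)$, $\pi_0(P)$ and $\rho(P)$ be its probabilities of rejecting, accepting and remaining undecided. Enlarge the constant in $w_n$ so that, at a good step, $w_{n-1}$ plus the change in the score from any deletion is less than $2w_n$.

\subsection{Accuracy of the First Stage}

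\begin{lemma}
\label{lem:first}
Write $x=x(P)$ and $f=f(x)$. Uniformly in $P$, $\rho\le Ce^{-c\ell^2}$ and
\[
|\pi_1-f|\le C\delta^{200}f\quad\text{if }x\le0,\qquad
|\pi_0-(1-f)|\le C\delta^{200}(1-f)\quad\text{if }x\ge0.
\]
If $|x|\le1/\varepsilon$, then with probability $1-O(\delta^{200})$ the first stage stops on a regular sample, with $|Z_n-A|\le2w_n$ if it rejects and $|Z_n-B|\le2w_n$ if it accepts.
\end{lemma}

\begin{proof}
We treat $x\le0$, where $f\asymp e^{2Ax}$. Exchanging the two boundaries gives the other case. All statistics below are bounded by $\exp(C\ell^4/\delta)$, and $f\ge e^{-C/\delta}$. Steps from $n_0$ onward that are not good have total probability $O(e^{-cn_0})$. Their contribution to every expectation, including their contribution through $d_n$, is therefore $O(\delta^Kf)$. We omit it.

\medskip\noindent\textbf{Increments.}
For $\lambda\ge2A$,
\begin{equation}
\label{eq:ratio}
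T_n(\lambda)\le4T_n(2A)\exp\{-(\lambda-2A)(\lambda/2+A-Z_n)/t_n\}.
\end{equation}
Since $w_n/t_n\to0$ uniformly, $T_n(2A)\le C$ when $Z_n\le A+2w_n$, and $T_n(2A)\ge c$ when $Z_n\ge A-2w_n$. By Equation~\ref{eq:T},
\[
|\tilde H_n-J\tilde H_{n-1}|\le\delta^{K-2}T_n(2A)\qquad\text{if }Z_n\le A+2w_n.
\]
The mirror bound holds for $\tilde G_n$. At a good step $n>n_0$, Lemma~\ref{lem:sign} gives the following descriptions, valid for the sample and all its deletions.
\begin{itemize}
\item If $Z_n<A-2w_n$, then $H=\tilde H$. Thus $|h_n|\le\delta^{K-2}T_n(2A)$.
\item If $Z_n>A+2w_n$, then $H=1-\tilde G$. Thus $|h_n|\le C\delta^{K-2}$.
\item Otherwise $H=\min(\tilde H,1-\tilde G)$. The average of a minimum is at most the minimum of the averages, so $h_n^-\le C\delta^{K-2}$.
\end{itemize}
The mirror statements hold for $g_n$.

At $n=n_0$ we have $t_n\asymp\ell^{-2}$. By Equation~\ref{eq:ratio}, the first term of $\tilde H$ dominates, so $\tilde H\ge0$ for $Z\le A+w_n$. Also $\tilde H=O(e^{-c\ell^2})$ for $Z\le A/2$. The mirror facts hold for $\tilde G$. For $Z>0$, either $\Gamma>0$ and $H=\tilde H$, or $H=1-\tilde G$. It follows that $H_{n_0}\ge0$, and likewise $G_{n_0}\ge0$. Thus $d_{n_0}=0$, and afterwards $d_n\le Cn_1\delta^{K-2}$.

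By Lemma~\ref{lem:realise}, the conditional probability of rejecting at $n$ differs from $h_n$ by at most $h_n^-+\min(h_n^+,d_n)$. In all three cases this is at most $Cn_1\delta^{K-2}T_n(2A)$. Summing expectations gives
\begin{equation}
\label{eq:piH}
|\pi_1-\E H_{n_1}|\le Cn_1^2\delta^{K-2}e^{2Ax}\le C\delta^{200}f.
\end{equation}
Lemmas~\ref{lem:realise} and~\ref{lem:sign} also give $\rho\le\E\Gamma_{n_1}\le Ce^{-c\ell^2}$.

\medskip\noindent\textbf{The terminal expectation.}
The image series does not converge uniformly near $x=0$, so we use a contour integral. Define
\[
\Xi(\lambda)=\frac{\pi}{2W}\Bigl\{\cot\frac{\pi\lambda}{2W}-\cot\frac{\pi(\lambda-2A)}{2W}\Bigr\}.
\]
Its residues are $+1$ at $2kW$ and $-1$ at $2A+2kW$. Away from these poles, $|\Xi(\lambda)|\le Ce^{-\pi|\mathrm{Im}\,\lambda|/W}$. Put $\gamma=A+W\in(2A,2W)$ and $y_0=c_0\ell^2$. Choose $c_0$ so small that $y^2/(2t_n)\le\pi|y|/(2W)$ for $|y|\le y_0$ and all $n\ge n_1$. Let
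\[
\mathcal J=\frac1{2\pi i}\int_{\gamma-iy_0}^{\gamma+iy_0}T_{n_1}(\lambda)\,\Xi(\lambda)\,d\lambda .
\]

If $Z_{n_1}\le0$, close a rectangle on the right at $\mathrm{Re}\,\lambda=2k_0W+A$. The residues contribute $\tilde H-T(2A)$. If $Z_{n_1}>0$, close it on the left at $\mathrm{Re}\,\lambda=B-2k_0W$. The residues contribute $1-\tilde G-T(2A)$. In both cases $|e^{\lambda x_{n_1}}|\le e^{\gamma x_{n_1}}\le CT(\gamma)$ on the rectangle. The horizontal sides gain a factor $e^{-\pi y_0/(2W)}$, and the far side gains $e^{-c\ell^6}$. Since also $\Gamma_{n_1}\le Ce^{-c\ell^2}T(\gamma)$,
\begin{equation}
\label{eq:contour}
H_{n_1}=T_{n_1}(2A)+\mathcal J+O(e^{-c\ell^2})\,T_{n_1}(\gamma).
\end{equation}

For $\lambda=\gamma+iy$ on the segment and $n\ge n_1$, we have $|T_n^*(\lambda)|\le CT_n^*(\gamma)e^{\pi|y|/(2W)}$. Summing the errors of Lemma~\ref{lem:exp} over $n>n_1$ gives
\[
|\E T_{n_1}(\lambda)-e^{\lambda x}|\le C\delta^{K-3}e^{\gamma x}e^{\pi|y|/(2W)}.
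\]
For $x<0$, closing the full vertical line on the right gives
\[
\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}e^{\lambda x}\,\Xi(\lambda)\,d\lambda
=\sum_{k\ge1}\bigl(e^{(2A+2kW)x}-e^{2kWx}\bigr)=f(x)-e^{2Ax}.
\]
The outer equality extends to $x=0$ by continuity. The part of the line with $|y|>y_0$ contributes $O(e^{-c\ell^2}e^{\gamma x})$. Because $e^{\gamma x}\le e^{2Ax}$, Equation~\ref{eq:contour} yields $\E H_{n_1}=f\{1+O(\delta^{K-3})\}$. Equation~\ref{eq:piH} now gives the power bound.

\medskip\noindent\textbf{Location of the stop.}
If $|x|\le1/\varepsilon$, Equation~\ref{eq:basic} puts $Z_{n_0}$ in $[B/2,A/2]$ with probability $1-O(e^{-c\ell^2})$. Stopping at $n_0$ therefore has probability $O(e^{-c\ell^2})$. The increment bounds show that later stops outside the stated bands have total probability $O(n_1\delta^{K-2})$.
\end{proof}

\section{Exact Completion and Sample Size}
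\label{app:complete}

\subsection{A Slow Exact Test}

Let $\|F\|_k$ be the supremum of $|D^jF(P)[\nu_1,\ldots,\nu_j]|$ over $0\le j\le k$, laws $P$, and differences $\nu_i$ of probability measures. By polarisation, it is enough to bound the derivatives at $s=0$ along segments $P+s(P'-P)$. This loses only a constant depending on $k$.

\begin{lemma}
\label{lem:slow}
Let $\psi$ be smooth with $\|\psi\|_4\le\Lambda$, where $\Lambda\ge1$. Some randomised test rejects with probability exactly $1/(1+e^{-\psi(P)})$ and has $\E_PN\le C\Lambda^2$ for all $P$. The constant is absolute.
\end{lemma}

\begin{proof}
For smooth $F$, put
\[
b(P)=\frac12\int D^2F(P)[\pt_o-P,\pt_o-P]\,P(do),\qquad F_n=F(P_n)-\frac{b(P_n)}n,\qquad F_0=0.
\]
Then $\|b\|_2\le C\|F\|_4$. For $n\ge2$, Taylor expansion gives
\[
JF_{n-1}=F(P_n)+b(P_n)\Bigl\{\frac1{(n-1)^2}-\frac1{n-1}\Bigr\}+O(\|F\|_4n^{-3})=F_n+O(\|F\|_4n^{-3}).
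\]
Also $F(P)=\sum_{n\ge1}\E(F_n-JF_{n-1})$. Following the randomised telescoping of \citet{rhee2015}, draw $n$ with probability proportional to $n^{-3}$, and divide $F_n-JF_{n-1}$ by that probability. The result is unbiased for $F(P)$, is bounded by $C\|F\|_4$, and uses a bounded expected number of observations.

Apply this to $F=1/(1+e^{-\psi/k})-\frac12$, with $k=\lceil C'\Lambda\rceil$. For a large absolute $C'$, the estimator lies in $[-\frac12,\frac12]$. It thus produces a coin with odds $e^{\psi/k}$. Use independent copies of this coin to run a simple random walk until it reaches $\pm k$. The odds of reaching $+k$ first are $e^\psi$, and the expected number of steps is at most $k^2$. Wald's identity bounds the total cost.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

From Equation~\ref{eq:wald},
\[
\log\frac{f(x)}{1-f(x)}=Wx+\log\frac{\sinh(|B|x)}{\sinh(Ax)}.
\]
All derivatives of positive order of this function are bounded, as are those of $\log f$ and $\log(1-f)$. Viewed as a functional of $P$, the logit therefore has $\|\cdot\|_4\le C\delta^{-4}$. Lemma~\ref{lem:slow} realises the power $f$ at cost $C\delta^{-8}$. This proves both parts of the theorem when $\delta$ is bounded away from zero.

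For small $\delta$, run the first stage. If it is undecided, run the slow test on fresh observations. The power of this combination is
\[
\pi_1+\rho f=f+f(1-f)\zeta,\qquad\zeta=\frac{\pi_1}{f}-\frac{\pi_0}{1-f}.
\]
Lemma~\ref{lem:first} gives $|\zeta|\le C\delta^{200}$ for every $P$.

We next bound the derivatives of $\zeta$. After averaging over the auxiliary signs and random numbers, $\pi_1$ is a polynomial of degree at most $n_1$ along each segment $P+s(P'-P)$. By Lemma~\ref{lem:first}, $\pi_1\le Cf$ everywhere. For $0\le s\le\delta$, the value of $f$ changes by a bounded factor. Markov's inequality for polynomials on $[0,\delta]$ therefore bounds the $j$th derivative of $\pi_1$ at zero by $C(2n_1^2/\delta)^jf(x(P))$. The same holds for $\pi_0$ with $1-f$ in place of $f$. Hence $\|\zeta\|_5\le C\delta^{-30}$.

For a function $a$ on $[0,1]$ and $0<s\le1$, Taylor's theorem and equivalence of norms on quartic polynomials give
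\[
|a^{(j)}(0)|\le C\bigl(s^{-j}\sup|a|+s^{5-j}\sup|a^{(5)}|\bigr),\qquad j\le4.
\]
Taking $s=\delta^{40}$ along each segment gives $\|\zeta\|_4\le C\delta^{10}$.

Put $\eta=\delta^8$, $\zeta'=(1-\eta)\zeta/\eta$ and $f^*=f-f(1-f)\zeta'$. Then $\|\zeta'\|_4\le C\delta^2$ and
\[
\frac{f^*}{1-f^*}=\frac f{1-f}\cdot\frac{1-(1-f)\zeta'}{1+f\zeta'}.
\]
The numerator and denominator of the last factor stay near one. The logit of $f^*$ is thus smooth with $\|\cdot\|_4\le C\delta^{-4}$, and Lemma~\ref{lem:slow} realises $f^*$ at cost $C\delta^{-8}$.

The final test runs this corrector with probability $\eta$, and otherwise runs the combination above. Its power is
\[
(1-\eta)\{f+f(1-f)\zeta\}+\eta f^*=f.
\]
If $N'\le n_1$ is the length of the first stage, then
\begin{equation}
\label{eq:total}
\E_PN\le\E_PN'+C(\eta+\rho)\delta^{-8}\le\E_PN'+C.
\end{equation}
This proves part (i). \qed

\subsection{Stopping Accounting}

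Once the error rates are fixed, the excess sample size is quadratic in the distance between the true log-likelihood ratio and its boundary. The next lemma makes this precise. It is used for both upper bounds.

Let $Q$ satisfy the conditions of Theorem~\ref{thm:main}(ii), and write $x=x(Q)$, $V=V(Q)$ and $\dot\theta=\dot\theta(Q,\cdot)$. Let $P$ be any law satisfying
\begin{equation}
\label{eq:tilt}
x(P)=-x,\qquad\frac{dP}{dQ}=1-\frac{2x\delta}{V}\dot\theta+\delta^2k,\qquad|k|\le C.
\end{equation}
Such a law exists. The density $1-s\dot\theta$ changes the effect by $-sV+O(s^2)$, so the intermediate value theorem supplies a suitable $s=2x\delta/V+O(\delta^2)$.

\begin{lemma}
\label{lem:size}
Compute $Z_n$ with any fixed smooth functional $V^\circ$ satisfying $V^\circ(Q)=V$. Let $N'\le n_1$ be a randomised stopping time. Let an event $\mathcal D$ and a threshold $b$ be determined at $N'$, with $c\le|b|\le C$. Suppose that $Q(\mathcal D^c)\le C\delta^4$ and that, on $\mathcal D$ and at $n=N'$,
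\[
n\ge n_0,\qquad V^\circ(P_n)\ge c,\qquad|Z_n-b|\le C\delta\kappa^D.
\]
Then $\KL(Q\|P)\ge c\delta^2$ and
\[
\KL(Q\|P)\,\E_QN'\le\E_Q[2xb;\mathcal D]+1-\E_P[e^{2xb};\mathcal D]+C\delta^2.
\]
\end{lemma}

\begin{proof}
\textbf{Comparison with the likelihood ratio.}
Let $L_n$ be the log-likelihood ratio of $Q$ to $P$, and let $P_n a$ denote the sample mean of $a$. Put
\[
\Delta_n=(P_n\dot\theta)^2+(P_nk)^2+(P_n\dot\theta^2-V)^2+(V^\circ(P_n)-V)^2+|\theta(P_n)-\theta(Q)-P_n\dot\theta|.
\]
Expand Equations~\ref{eq:score} and~\ref{eq:tilt}. When $V^\circ(P_n)\ge c$, both $L_n$ and $2xZ_n$ equal
\[
\frac{2xn\delta}{V}\bigl(P_n\dot\theta+x\delta\bigr)+O\bigl(n\delta(\Delta_n+\delta^2)\bigr).
\]
Since $\int k\,dQ=0$, the same expansion gives $\KL(Q\|P)=2x^2\delta^2/V+O(\delta^3)$. Write $\xi=L_{N'}-2xb$. On $\mathcal D$, at $n=N'$,
\begin{equation}
\label{eq:gap}
|\xi|\le C\delta(\kappa^D+n\Delta_n).
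\end{equation}

\medskip\noindent\textbf{Moments at the stop.}
Work under $R\in\{Q,P\}$. For a bounded kernel $a$ and even $p$,
\[
\Bigl\|\int a\,d(P_n-R)^{\otimes j}\Bigr\|_{L^p}\le C_{p,j}\,n^{-j/2}\sup|a|.
\]
Indeed, after expanding the $p$th power, only terms in which every index is repeated have nonzero mean. The total variation distance from $R$ to $Q$ is $O(\delta)$. Expanding Equation~\ref{eq:smooth} about $Q$ then gives $\|\Delta_n\|_{L^p}\le C_p(n^{-1}+\delta^2)$.

By Equation~\ref{eq:basic}, $F(P_j)=\E[F(P_n)\mid\mathcal E_j]+O(1/n)$ for every smooth $F$ and $j\ge n$. Doob's inequality for reverse martingales therefore gives
\begin{equation}
\label{eq:max}
\Bigl\|\sup_{j\ge n}\Delta_j\Bigr\|_{L^p}\le C_p(n^{-1}+\delta^2),\qquad
\Bigl\|\sup_{j\ge n}|\theta(P_j)-\theta(R)|\Bigr\|_{L^p}\le C_pn^{-1/2}.
\end{equation}

On $\mathcal D$ we have $|Z_n|\asymp1$, so $|\theta(P_n)-\delta/2|\asymp\delta/u$. In contrast, $|\theta(R)-\delta/2|\asymp\delta$. When $\kappa$ is large, it follows that $n\{\theta(P_n)-\theta(R)\}^2\ge c\kappa$. By Equation~\ref{eq:max},
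\[
R\bigl(\mathcal D,\ 2^j\le N'\delta^2<2^{j+1}\bigr)\le C_p2^{-p|j|/2}\qquad(j\in\mathbb Z).
\]
Apply Cauchy--Schwarz on each of these events, using Equations~\ref{eq:gap} and~\ref{eq:max}, and sum with $p$ large. This gives $\E_R[\xi^2;\mathcal D]\le C\delta^2$.

\medskip\noindent\textbf{Change of measure.}
For every real $y$, $y\le1-e^{-y}+\frac12y^2(1+e^{-y})$. Apply this to $\xi$, and use $dP=e^{-L_{N'}}dQ$ at the stop:
\[
\E_Q[L_{N'};\mathcal D]\le\E_Q[2xb;\mathcal D]+1-\E_P[e^{2xb};\mathcal D]
+\tfrac12\E_Q[\xi^2;\mathcal D]+C\,\E_P[\xi^2;\mathcal D].
\]
The complement contributes at most $C\delta n_1Q(\mathcal D^c)\le C\delta^2$. Wald's identity, $\E_QL_{N'}=\KL(Q\|P)\E_QN'$, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Let $\mathcal D$ be the stopping event in the last assertion of Lemma~\ref{lem:first}. Set $b=A$ on rejection and $b=B$ otherwise. Wald's curve satisfies
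\[
f(-x)=e^{-2Ax}f(x),\qquad 1-f(-x)=e^{-2Bx}\{1-f(x)\}.
\]
Applying Lemma~\ref{lem:first} under $Q$ and $P$ therefore gives
\[
\E_Q[2xb;\mathcal D]=\kl(f(x),f(-x))+O(\delta^{200}),\qquad
\E_P[e^{2xb};\mathcal D]=1+O(\delta^{200}).
\]
By Lemma~\ref{lem:size} and Equation~\ref{eq:total},
\[
\E_QN\le\frac{\kl(f(x),f(-x))}{\KL(Q\|P)}+C.
\]
Finally, $\KL(Q\|P)\ge I(Q)$. \qed

\section{Proof of Theorem~\ref{thm:lift}}
\label{app:lift}

\paragraph{Exact power.}
Averaging over deletions preserves $U_k$ when $k<n$, and gives zero when $k\ge n$. Thus it cannot increase $U_m$ or $U_{-m}$. The deletions in the two arms are independent, so $JS_{n-1}\le S_n$. Concavity gives $JH_{n-1}\le H_n$, and $S_0=0$. Lemma~\ref{lem:realise} with $G_n=0$ yields $P(N\le n)=\E H_n$.

For fixed $k$, the bounded $U$-statistic $U_k$ converges in $L^1$ to the $k$th power of the mean. Dominated convergence in Equation~\ref{eq:negative} then gives $U_{-m}(Y)\to\mu_c^{-m}$ in $L^1$. Hence $\E H_n\to\min(1,\alpha e^{m\theta})$.

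\paragraph{Expansion.}
Let $\bar y\ge\varepsilon/4$, and let $v=n^{-1}\sum_i(y_i/\bar y-1)^2$. For large $n$ and $1\le m\le n^{2/3}$, we claim that
\begin{equation}
\label{eq:U}
\log U_{\pm m}(y)=\pm m\log\bar y-\frac{m^2v}{2n}+O\Bigl(\frac mn+\frac{m^3}{n^2}\Bigr).
\end{equation}
Asymptotics for the positive orders go back to \citet{halasz1976}. We give a direct argument.

Let $e_j=\binom njU_j$. Draw a $j$-subset with probability proportional to its product, and let $\pi_{ij}$ be the inclusion probability of coordinate $i$. We have
\[
(j+1)e_{j+1}\ge(n\bar y-j)e_j,\qquad\pi_{ij}=y_i(1-\pi_{i,j-1})e_{j-1}/e_j.
\]
Thus $\pi_{ij}=O(j/n)$. Since $\sum_i\pi_{ij}=j$, it follows that $\pi_{ij}=jy_i\{1+O(j/n)\}/(n\bar y)$. Therefore
\[
\frac{U_{j+1}}{U_j}=\frac{n\bar y-\sum_i\pi_{ij}y_i}{n-j}=\bar y\Bigl\{1-\frac{jv}n+O\Bigl(\frac{j^2}{n^2}\Bigr)\Bigr\}.
\]

For the negative orders, put $a(s)=\prod_i(1-sy_i)$ and $I_j=\int_0^1s^{j-1}a(s)\,ds$. Expanding each factor as $(1-s)+s(1-y_i)$ gives $U_{-j}=\binom{n+j}j\,jI_j$. Interpret $jI_j$ as one at $j=0$. Integration by parts gives
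\[
jI_j=a(1)-\int_0^1s^ja'(s)\,ds\ge n\bar yI_{j+1}.
\]
For $s\le\frac12$, $-a'/a=n\bar y\{1+s\bar y(1+v)+O(s^2)\}$. For $s\ge\frac12$, both $a$ and $a'$ are $O(e^{-cn})$, which is negligible because $jI_j\ge c(2n)^{-j}$. Hence
\[
\frac{jI_j}{n\bar yI_{j+1}}=1+\bar y(1+v)\frac{I_{j+2}}{I_{j+1}}+O\Bigl(\frac{(j+1)^2}{n^2}\Bigr)
=1+\frac{(1+v)(j+1)}n+O\Bigl(\frac{(j+1)^2}{n^2}\Bigr).
\]
The second equality uses the first at $j+1$. It follows that
\[
\frac{U_{-j-1}}{U_{-j}}=\frac1{\bar y}\Bigl\{1-\frac{(j+1)v}n+O\Bigl(\frac{(j+1)^2}{n^2}\Bigr)\Bigr\}.
\]
Summing the logarithms of these ratios proves Equation~\ref{eq:U}.

\paragraph{Sample size.}
Put $b=\log(1/\alpha)$ and $\lambda=m\delta=2b+O(\delta)$. Let $V^\circ$ be the sum of the two squared coefficients of variation. Extend $\theta$ and $V^\circ$ smoothly outside the set where both means are at least $\varepsilon/4$. Here a sample is regular if both means and $V^\circ(P_n)$ are at least $\varepsilon/4$, and good steps are defined as before. Compute $t_n$ and $Z_n$ with $V^\circ$. At good steps with $n$ large and $m\le n^{2/3}$, Equations~\ref{eq:U} and~\ref{eq:negative} give
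\begin{equation}
\label{eq:S}
\log S_n=\frac\lambda2-b+\frac{\lambda(Z_n-\lambda/2)}{t_n}+O\Bigl(\frac\delta u+\frac\delta{u^2}\Bigr),
\qquad
S_n-JS_{n-1}\le(n+m)^m\prod_i(1-Y_i)\le Ce^{-cn}.
\end{equation}

For $u$ above a large constant, $\theta(P_n)\ge3\delta/4$ implies $S_n\ge1$. This holds for all $\delta\le1$. By Equation~\ref{eq:basic}, $Q(N>n)\le Ce^{-cn\delta^2}$. This settles the case of $\delta$ bounded away from zero. For small $\delta$, it gives $\E_QN\le\E_QN'+C$, where $N'=\min(N,n_1)$.

Define a law with independent arms by
\[
\frac{dP}{dQ}=\Bigl\{1-s\Bigl(\frac X{\mu_t}-1\Bigr)\Bigr\}\Bigl\{1+s\Bigl(\frac Y{\mu_c}-1\Bigr)\Bigr\},
\qquad s=\frac{e^\delta-1}{e^\delta\sigma_t^2/\mu_t^2+\sigma_c^2/\mu_c^2}.
\]
Its means are equal, and it satisfies Equation~\ref{eq:tilt} with $x=\frac12$.

Let $\mathcal D$ be the event of stopping at a good step $n\in(n_0,n_1]$ with $|Z_n-b|\le C\delta\kappa$. We bound the other finite stops under both laws.
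\begin{itemize}
\item By Equations~\ref{eq:basic} and~\ref{eq:S}, stopping by $n_0$ has probability $\E H_{n_0}=O(e^{-c\ell^2})$.
\item Outside the band, the sample and all its deletions lie on the same side of $S=1$. Then $h_n\le Ce^{-cn}$ by Equation~\ref{eq:S}.
\item Stops after $n_1$ have been bounded under $Q$. Under $P$, a good step $n>n_1$ with $\theta(P_n)\le\delta/4$ has $S<1$ for the sample and all its deletions. Thus $\E_Ph_n\le Ce^{-cn\delta^2}$.
\end{itemize}
The exact power formula now gives $Q(\mathcal D)=1-O(e^{-c\ell^2})$ and $P(\mathcal D)=\alpha-O(e^{-c\ell^2})$. Lemma~\ref{lem:size} yields $\KL(Q\|P)\E_QN'\le b+C\delta^2$. Since $\KL(Q\|P)\ge\max\{I^\circ(Q),c\delta^2\}$, the result follows. \qed

\section{Proof of Theorem~\ref{thm:preq}}
\label{app:preq}

\paragraph{Excess as estimation error.}
Let $P_p$ have two independent $\mathrm{Ber}((1+r/2)p)$ arms. Then $I^\circ(Q_p)=\KL(Q_p\|P_p)\le Cr^2$. Indeed, randomised rounding to $\{0,1\}$ preserves means and cannot increase relative entropy, and the best common success probability is the average.

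Write $\Lambda_p=dQ_p/dP_p$. We may assume that $\E_{Q_p}N<\infty$ for every $p$. Wald's identity and the stopping condition give
\[
I^\circ(Q_p)\,\E_{Q_p}N\ge\log\frac1\alpha+\E_{Q_p}\sum_{i\le N}\log\frac{\Lambda_p}{E_i}(X_i,Y_i).
\]
The summands are bounded below, because validity at $p=\frac12$ forces $E_i\le4$. Given the past, $E_i/\Lambda_p$ has $Q_p$-mean at most one. Since $-\log y\ge(1-\sqrt y)^2+1-y$, the $i$th summand has conditional mean at least $c\{E_i(0,1)-\Lambda_p(0,1)\}^2$.

The function
\[
p\mapsto\Lambda_p(0,1)=\frac{1-(1+r)p}{(1+r/2)\{1-(1+r/2)p\}}
\]
has derivative at most $-cr$. Let $\hat p_i\in[\frac14,\frac13]$ minimise its distance from $E_{i+1}(0,1)$. This estimator uses only the first $i$ pairs, and
\begin{equation}
\label{eq:regret}
\E_{Q_p}N-\frac{\log(1/\alpha)}{I^\circ(Q_p)}\ge c\sum_{i\ge1}\E_{Q_p}\bigl[(\hat p_i-p)^2;\,N>i\bigr].
\end{equation}

\paragraph{Averaging over the baseline.}
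Draw $p$ uniformly from $[\frac14,\frac13]$, and take $i\le1/r$. The likelihood of $i$ pairs with $s$ total successes is at most $(1+r)^ip^s(1-p)^{2i-s}\le e\,p^s(1-p)^{2i-s}$. Hence
\[
\Pr(|\hat p_i-p|\le h)\le Ch\sum_{s=0}^{2i}\ \max_{1/4\le p\le1/3}\binom{2i}sp^s(1-p)^{2i-s}\le Ch\sqrt i.
\]
Ville's and Pinsker's inequalities give $Q_p(N\le i)\le\alpha+C\sqrt r$. Take $h=c'/\sqrt i$ with $c'$ small. For small $r$, the event $\{N>i,\ |\hat p_i-p|>h\}$ then has probability at least $(1-\alpha)/2$. The $i$th term in Equation~\ref{eq:regret} thus has average at least $c/i$. Summing over $i\le1/r$ proves the theorem. \qed

\end{document}
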